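# Sharp Conditions for the Consistency of Rational Quadratic Kriging

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines the length scales and nuggets for which the rational quadratic kriging (RQK) predictor of Song and Joseph (2026) is consistent on noisy data. Their consistency theorem assumes a diagonally dominant correlation matrix and weights of comparable size. We show that these assumptions are incompatible under random sampling, and we replace them by one explicit condition on the length scale $\theta$ and the nugget $\gamma$. The condition is necessary for convergence in measure in every dimension $d$. It is sufficient for bounded input densities when $d\ge3$, or when $d=2$ and the regression function is Hölder. If the nugget stays away from zero, it is sufficient for every density in every dimension. Sufficiency allows hyperparameters fitted to the data. In particular, the threshold for the interpolating predictor with $d\ge2$ is $n\theta^d\to0$.

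*Keywords: Interpolation; Kernel regression; Nugget; Random design; Rational kriging.*

## 1 Introduction

Kriging predicts a function from scattered observations by a linear rule built from a correlation kernel. With a short length scale, ordinary kriging falls back to a constant away from the data. Limit kriging (Joseph, 2006) and rational kriging (Joseph, 2025) prevent this by taking a ratio of two kernel expansions. For inputs $X_1,\dots,X_n\in\mathcal X=[0,1]^d$ and responses $y=(Y_1,\dots,Y_n)^\top$, the rational predictor is
$$
\hat m(x)=\frac{r(x)^\top R^{-1}\operatorname{diag}(Rc)\,y}{r(x)^\top c}.\tag{1}
$$
Here $r(x)_j=k(x-X_j)$, $K_{jl}=k(X_j-X_l)$ and $R=K+\gamma I$, with a nugget $\gamma\ge0$. Song and Joseph (2026) obtain *rational quadratic kriging* from the choices
$$
k(z)=\Big(1+\frac{\|z\|_w^2}{\theta^2}\Big)^{-p},\qquad \|z\|_w^2=\sum_{i=1}^d w_iz_i^2,\qquad c_j=\Big(\sum_{l\ne j}K_{jl}\Big)^{-1}.\tag{2}
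$$

Their Theorem 1 concerns i.i.d. data with a bounded input density and a bounded response, with $p=d/2$ and $\gamma=0$. It gives convergence in probability to $m(x)=\mathbb E[Y\mid X=x]$, at almost every point and in $L^1$, provided that $\theta_n\to0$ and
$$
\text{(i)}\ \ \zeta_n:=\max_j\sum_{l\neq j}K_{jl}\overset p\to0,\qquad\qquad \text{(ii)}\ \ \frac{\max_jc_j}{\min_jc_j}=O_p(1).\tag{3}
$$
Close pairs of inputs make these assumptions problematic. We will see that (i) forces $\theta_n=o(n^{-2/d})$, far below the typical spacing $n^{-1/d}$, and that it rules out (ii). The theorem also leaves out the nugget and the fitted hyperparameters used in practice.

The closest earlier results concern other estimators. Devroye, Györfi and Krzyżak (1998) proved consistency of inverse-distance weighting with exponent $d$. Mitra and Sire (2021) found its rate, and Barzilai, Kornowski and Shamir (2025) studied other exponents. That estimator involves neither $c$ nor $R^{-1}$. Minimum-norm interpolation is inconsistent for several standard kernels (Rakhlin and Zhai, 2019; Beaglehole, Belkin and Pandit, 2023), but becomes consistent when a suitable spike is added to the kernel (Haas et al., 2023). For kernel ridge regression with a varying scale, Sanz-Alonso (2026) analyzes Matérn kernels on quasi-uniform designs. Mu, Xiong and Shen (2026) characterize the scales for which some nugget gives consistency at the training points, for product exponential kernels on grids.

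In this article, we show that the consistency of RQK at a new input is decided by the single number
$$
\Delta_n=\min\Big\{\tau,\ \frac{\log(1+1/\gamma)}{\tau}\Big\}+\min\Big\{\theta,\ \frac\gamma n\Big\},\qquad \tau=n^{1/d}\theta,\tag{4}
$$
where $\log(1+1/0)=\infty$. The first term governs the variance and the second governs the bias.

Section 2 examines the assumptions (3) and relates RQK to kernel regression. Section 3 states the convergence results, Section 4 applies them to fitted hyperparameters, and Section 5 lists the cases that remain open. All proofs are in the Appendix.

## 2 The RQK estimator under random designs

Throughout, $(X_j,Y_j)$ are i.i.d. copies of $(X,Y)$, the law $\mu$ of $X$ has a density $f$ on $\mathcal X$, and $Y$ is bounded. We fix arbitrary constants $\bar\theta<\infty$ and $0<w_0\le1/d$, and consider hyperparameters satisfying
$$
0<\theta\le\bar\theta,\qquad \gamma\ge0,\qquad w_i\ge w_0,\qquad \textstyle\sum_iw_i=1 .
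$$

**Proposition 1.** *Let $p\ge d/2$. If $\zeta_n\overset p\to0$, then $\theta_n=o_p(n^{-2/d})$ and $\min_jc_j/\max_jc_j=O_p(\log n/n)$.*

Thus no input density satisfies (3). This affects Theorems 1 and 2 of Song and Joseph (2026), but not their results for designs with bounded mesh ratio. From now on $p=d/2$, which is their choice for noisy data.

We need a comparison with kernel regression that tolerates very unequal $c_j$. For $v\in\mathbb R^n$, define
$$
Sv(x)=\sum_jk(x-X_j)c_jv_j,\qquad D(x)=r(x)^\top c,\qquad u(x)=R^{-1}r(x).
$$
Then $\hat m_{\rm KR}=Sy/D$ is the weighted kernel regression estimator, and $u(x)$ is the vector of simple kriging weights. Let $P_{jl}=c_jK_{jl}$ for $l\ne j$ and $P_{jj}=0$, so that each row of $P$ sums to one. Put
$$
s=P^\top\mathbf 1,\qquad L=\operatorname{diag}(s)-P^\top .
$$
We write $|v|$ for the Euclidean norm and $\|v\|_q=(n^{-1}\sum_j|v_j|^q)^{1/q}$.

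**Lemma 1 (RQK as corrected kernel regression).** *For any $n\ge2$ distinct inputs and any hyperparameters,*
$$
\hat m(x)=\hat m_{\rm KR}(x)+\frac{u(x)^\top Ly}{D(x)}.\tag{5}
$$
*For $1<q<\infty$ there is $C=C(d,q)$ such that*
$$
\|Pv\|_q+\|P^\top v\|_q\le C\|v\|_q,\qquad \|s\|_q\le C,\qquad \|Lv\|_q\le C\|v\|_{2q}.
$$

The identity is in the spirit of the residual iteration of Kang and Joseph (2016). The bounds exploit the particular weights in (2). They hold for every design and take the place of assumption (ii).

## 3 Convergence of the RQK predictor

We call RQK *consistent in measure* if
$$
\int_{\mathcal X}\min\{1,|\hat m(x)-m(x)|\}\,f(x)\,dx\overset p\to0 .
$$
Equivalently, the error at an independent input tends to zero in probability. This implies $L^q(\mu)$ consistency for all finite $q$ once the predictor is clipped to a bounded interval containing the range of $Y$.

**Theorem 1 (Weak consistency).** *Let $(\theta_n,\gamma_n,w_n)$ be arbitrary measurable functions of the data such that $\Delta_n\overset p\to0$. Assume one of the following:*

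- *(a) $d\ge3$ and $f$ is bounded;*
- *(b) $d=2$, $f$ is bounded, and $m$ is Hölder continuous with some positive exponent;*
- *(c) $\|R^{-1}\|_{\rm op}\,\mathbb I\{\tau\le1\}=O_p(1)$.*

*Then RQK is consistent in measure.*

Case (c) puts no restriction on $d$, $f$ or $m$. It holds whenever the nugget is bounded away from zero. It also holds under assumption (i), by Gershgorin's theorem. Cases (a) and (b) allow a zero nugget, and the smallest eigenvalue of $R$ may then tend to zero. No lower bound on $\theta_n$ is imposed.

The condition on $\Delta_n$ cannot be weakened for any nondegenerate distribution.

**Theorem 2 (Necessity).** *Let $d\ge1$. Suppose $m(X)$ is not almost surely constant and $\operatorname{Var}(Y\mid X)\ge\sigma^2>0$. If RQK with deterministic hyperparameters is consistent in measure, then $\Delta_n\to0$.*

**Corollary 1 (Exact consistency region).** *Under the assumptions of Theorem 2 and any of (a)–(c), RQK is consistent in measure if and only if $\Delta_n\to0$. For $\gamma_n=0$, this condition is $n\theta_n^d\to0$.*

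For $\theta_n\to0$, the criterion reads as follows.

| Length scale | Nuggets that give consistency |
|---|---|
| $n\theta^d\to0$ | all, including $\gamma=0$ |
| $n\theta^d\asymp1$ | $\gamma\to\infty$ |
| $n\theta^d\to\infty$ | $\gamma\ge\exp\{-o(n^{1/d}\theta)\}$ |

With a fixed positive nugget, RQK is therefore consistent on both sides of the typical spacing of the inputs and inconsistent at that spacing.

Finally, we return to the two stronger modes of convergence considered by Song and Joseph (2026), without clipping.

**Theorem 3 (Pointwise and $L^1$ consistency).** *Suppose $f$ is bounded, $\gamma=0$, and $(\theta_n,w_n)$ is deterministic.*

1. *If $\|R^{-1}\|_{\rm op}=O_p(1)$, then $\hat m(x)\overset p\to m(x)$ for $\mu$-almost every $x$, and $\int|\hat m-m|\,d\mu\overset p\to0$.*
2. *If $d\ge2$ and $n\theta_n^d\log^3n\to0$, then $\int|\hat m-m|\,d\mu\overset p\to0$.*

The first part shows that their Theorem 1 holds with assumption (ii) deleted. By Theorem 2, the condition in the second part is sharp up to the logarithmic factor.

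## 4 Implications for hyperparameter fitting

Song and Joseph (2026) select $(\theta,\gamma,w)$ by leave-one-out cross-validation with a local optimizer. Theorem 1 requires nothing of the selection rule except that its output lies in the consistency region.

**Corollary 2 (Fitted hyperparameters).** *Let $g_n\to\infty$, and let $d$ and $f$ be arbitrary. RQK is consistent in measure for every selection rule that searches over either of the following sets:*

1. *$0<\theta\le\bar\theta$ and $g_n\le\gamma\le n/g_n$;*
2. *$n\theta^d\notin[1/g_n,g_n]$ and $\gamma_0\le\gamma\le n/g_n$, where $\gamma_0>0$ is fixed.*

Indeed, $\|R^{-1}\|_{\rm op}\le1/\gamma$ gives (c), and $\Delta_n\to0$ uniformly on both sets. A slowly growing floor on the nugget thus makes every length scale safe. A fixed numerical nugget suffices if a window around $\theta=n^{-1/d}$ is excluded.

## 5 Conclusion

We have replaced the assumptions (3) by the condition $\Delta_n\to0$, which is necessary in every dimension and sufficient under any of (a)–(c).

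Sufficiency is left open only when $n\theta^d\to0$ and $R$ is nearly singular. In that corner, Theorem 1 does not cover $d=1$, unbounded densities, or non-Hölder regression functions in $d=2$. Theorem 3 partly covers the last case. We have not proved pointwise or unclipped $L^1$ convergence throughout the consistency region. Rates, unbounded length scales and vanishing weights $w_i$ are also not treated.

## Appendix A. Proofs of theoretical results

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $d$, $w_0$, $\bar\theta$, the law of $(X,Y)$ and quantities fixed earlier in an argument, such as $M$ below. They never depend on $n$ or on the hyperparameters. We take $n$ large and the inputs distinct, as they are almost surely. We write $g_X=(g(X_j))_j$ and $\varepsilon=y-m_X$. Balls $B(x,\rho)$ are closed and Euclidean.

The kernel satisfies
$$
k(z)\asymp\Big(\frac{\theta}{\theta+|z|}\Big)^d,\qquad \frac{k(z')}{k(z)}\gtrsim\min\Big\{1,\frac{|z|^d}{|z'|^d}\Big\},\tag{A.1}
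$$
and it is a mixture of Gaussians:
$$
k(z)=\frac1{\Gamma(d/2)}\int_0^\infty t^{d/2-1}e^{-t}e^{-t\|z\|_w^2/\theta^2}\,dt.\tag{A.2}
$$
Let $\mathcal H$ be its reproducing kernel Hilbert space on $\mathbb R^d$. With $\omega=\theta|\xi|/\sqrt{w_0}$, (A.2) shows that the spectral density at $\xi$ is $\gtrsim\theta^d\int_0^\infty t^{-1}e^{-t-\omega^2/(4t)}dt$. Restricting to $(1+\omega)/2\le t\le1+\omega$ gives the lower bound $\gtrsim\theta^de^{-2\omega}$. Hence
$$
\|g\|_{\mathcal H}^2\lesssim\theta^{-d}\int|\hat g(\xi)|^2e^{2\theta|\xi|/\sqrt{w_0}}\,d\xi.\tag{A.3}
$$
We fix a real Schwartz function $\psi$ with compactly supported Fourier transform and $\psi(0)=\int\psi=1$.

Since $R=K+\gamma I$, for $v\in\mathbb R^n$ and $F\in\mathcal H$ we have
$$
|(u^\top v)_X|\le|v|,\qquad\|u^\top v\|_{\mathcal H}^2\le v^\top R^{-1}v,\qquad F_X^\top R^{-1}F_X\le\|F\|_{\mathcal H}^2.\tag{A.4}
$$

We use three standard results.

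- **(S1)** The centered maximal operator of any Radon measure on $\mathbb R^d$ is of weak type $(1,1)$ and bounded on $L^q$ for $q>1$, with constants depending only on $d$ and $q$. From balls of bounded radii centered at the points of a bounded set, one can select a cover of that set with overlap at most $C_d$ (Mattila, 1995, Theorems 2.19 and 2.7).
- **(S2)** If $\Phi$ is convex and Lipschitz, and the $\varepsilon_j\in[-B,B]$ are independent, then $\mathbb P\{\Phi(\varepsilon)>\mathbb E\Phi(\varepsilon)+t\}\le\exp\{-t^2/(8B^2\operatorname{Lip}(\Phi)^2)\}$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.10).
- **(S3)** If $V$ is an $N$-dimensional space of measurable functions, the sets $\{\pi>t\}$ with $\pi\in V$ and $t\in\mathbb R$ have VC dimension at most $N+1$. Consequently, the empirical measure $\mu_n$ and $\mu$ differ on all of them by at most $C\sqrt{N/n}+\epsilon$, with probability at least $1-e^{-2n\epsilon^2}$ (Devroye and Lugosi, 2001, Chapters 2–4).

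### A.1 Proof of Proposition 1

Fix $M\ge1$. A point $x$ is *uncrowded* by a finite set if each ball $B(x,\rho)$ contains at most $Mn\rho^d$ points of the set. Let $G$ be the set of indices $j$ for which $X_j$ is uncrowded by the other inputs. Let $\Omega$ consist of the points $x\in\mathcal X$ that are uncrowded by the inputs and satisfy
$$
1+\#\{j\in G:X_j\in B(x,\rho)\}\ge n\rho^d/M\qquad\text{for }0<\rho\le1 .
$$
Neither set depends on the hyperparameters.

**Lemma A.1 (Most points are regular).** *As $M\to\infty$, both $\mathbb P(1\notin G)$ and $\mathbb E\mu(\Omega^c)$ tend to zero, uniformly in $n$.*

*Proof.* Add an independent input $X_0$. Let $G^+\subset\{0,\dots,n\}$ index the points uncrowded by the other $n$ points, so that $G^+\setminus\{0\}\subset G$. By the covering statement in (S1), the points crowded by $n$ given points form a set of volume at most $C_d/M$. Since $\mu$ has a density, $\mathbb P(j\notin G^+)\to0$ as $M\to\infty$, uniformly in $n$.

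Call $j\in G^+$ exceptional if some $B(X_j,\rho)$ with $\rho\le1$ contains fewer than $n\rho^d/M$ points indexed by $G^+$. Cover the exceptional points by such balls with bounded overlap. These balls lie in a bounded region, so $\sum\rho^d\le C_d$, and at most $C_dn/M$ indices are exceptional. By exchangeability, $0$ is exceptional with probability at most $C_d/M$. If $0\in G^+$ is not exceptional, then $X_0\in\Omega$. ∎

We record some consequences of the definitions. If $x\in\Omega$, all inputs are at distance at least $(Mn)^{-1/d}$ from $x$. Also, for $i\le n/(2M)$, the $i$th nearest input indexed by $G$ is within $(2Mi/n)^{1/d}$ of $x$. For nonincreasing $\phi\ge0$, integration over level sets gives
$$
\sum_{l:X_l\ne x}\phi(|x-X_l|)\lesssim n\int_{\mathbb R^d}\phi(|z|)\,dz\qquad\text{if }x\in\Omega,\text{ or }x=X_j\text{ with }j\in G.\tag{A.5}
$$
For $j\in G$, the $i$th nearest neighbor of $X_j$ is at distance at least $(i/(Mn))^{1/d}$. Hence, for any $p\ge d/2$,
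$$
1/c_j\lesssim\theta^{2p}n^{2p/d}\log n\qquad(j\in G).\tag{A.6}
$$

*Proof of Proposition 1.* Let $q_n=\min_{j\ne l}|X_j-X_l|$, and divide $\mathcal X$ into $J^d$ equal cubes. By Maclaurin's inequality, the probability that no two inputs share a cube is largest when the cubes are equally likely. Thus $\mathbb P(q_n>\sqrt d/J)\le\exp\{-n(n-1)/(2J^d)\}$, and
$$
q_n=O_p(n^{-2/d}).\tag{A.7}
$$
Since $\zeta_n\ge(1+q_n^2/\theta^2)^{-p}$, the assumption gives $\theta/q_n\overset p\to0$, which proves the first claim. It also gives $\max_j1/c_j\gtrsim(\theta/q_n)^{2p}$ with probability tending to one. When in addition $G\ne\emptyset$, (A.6) yields
$$
\min_jc_j/\max_jc_j\lesssim(nq_n^d)^{2p/d}\log n .
$$
Lemma A.1 and (A.7) complete the proof. ∎

### A.2 Proof of Lemma 1

The $j$th entry of $\operatorname{diag}(Rc)y-R\operatorname{diag}(c)y$ is $\sum_{l\ne j}K_{jl}c_l(Y_j-Y_l)=(Ly)_j$. Substitution in (1) gives (5).

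For the bounds we use a maximal function, a classical device in kernel regression (see Devroye, 1981). For $l\ne j$, the entry $P_{jl}$ decreases with $\|X_l-X_j\|_w$. Therefore $\sum_lP_{jl}|v_l|$ is a convex combination of averages of $|v_l|$ over the nonempty sets $\{l\ne j:\|X_l-X_j\|_w\le\rho\}$. Each such average is at most twice the average that includes $j$.

After a linear change of variables, (S1) for the counting measure of the inputs bounds $P$ on $\ell^q$. Duality bounds $P^\top$, and hence $s$. Hölder's inequality then bounds $L$. ∎

### A.3 Proof of Theorem 1

#### A.3.1 Additional lemmas for Theorem 1

The first two lemmas concern the kernel regression part of (5).

**Lemma A.2 (Weights at regular points).** *For $x\in\Omega$ and every $j$,*
$$
D(x)\gtrsim1,\qquad k(x-X_j)c_j\lesssim\frac1{\log n},\qquad\int_\Omega k(x-X_j)c_j\,dx\lesssim\frac1n .
$$

*Proof.* Put $\Sigma=\sum_{i=1}^n\{1+(i/n)^{1/d}/\theta\}^{-d}$. The distance bounds after Lemma A.1 give $1/c_j\lesssim\Sigma$ for $j\in G$. They also give $\sum_{j\in G}k(x-X_j)\gtrsim\Sigma$, because the terms of $\Sigma$ decrease. This proves the first claim.

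Let $X_l$ be the $i$th nearest input to $x$ indexed by $G$, with $i\le n/(2M)$. For any $j$ we have $|X_l-X_j|\lesssim i^{1/d}|x-X_j|$, so (A.1) gives $K_{jl}\gtrsim k(x-X_j)/i$. Summing over $i$, and omitting the possible term $l=j$, proves the second claim.

Taking $i=1$ or $2$ gives an index $l\ne j$ with $|x-X_l|\lesssim n^{-1/d}$ and $k(x-X_j)\lesssim K_{jl}$. Hence $\int_\Omega k(x-X_j)\,dx\lesssim n^{-1}\sum_{l\ne j}K_{jl}$. ∎

**Lemma A.3 (Bias for arbitrary designs).** *Suppose $b=\max\{\theta,n^{-1/d}\}$ is sufficiently small. Let $\mathcal Q$ be the family of dyadic cubes with sides in $[b^{2/3},b^{1/3}]$, and let $N(Q)$ count the inputs in $Q$. Then*
$$
\theta^dc_j\lesssim\frac1{\log^2(1/b)}\sum_{Q\in\mathcal Q,\ Q\ni X_j}\frac{\operatorname{vol}(Q)}{N(Q)}.\tag{A.8}
$$
*For a fixed $\alpha$-Hölder function $\varphi$, let $E(x)=\sum_jk(x-X_j)c_j\{\varphi(x)-\varphi(X_j)\}$. Then*
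$$
|E(x)|\lesssim\frac1{\log(1/b)}+b^{\alpha/3}D(x),\qquad|E(X_j)|\lesssim\frac1{\log(1/b)}+b^{\alpha/3}s_j .
$$

*Proof.* There are $\asymp\log(1/b)$ cubes of $\mathcal Q$ containing $X_j$. By (A.1) and a geometric sum, $\theta^{-d}K_{jl}\gtrsim\sum_{Q\ni X_j,X_l}1/\operatorname{vol}(Q)$.

If $X_j$ is not alone in its smallest cube, then $N(Q)-1\ge N(Q)/2$ for all its cubes. Thus $1/(\theta^dc_j)\gtrsim\sum_{Q\ni X_j}N(Q)/\operatorname{vol}(Q)$, and the harmonic–arithmetic mean inequality gives (A.8). If $X_j$ is alone, then $\theta^dc_j\lesssim1/n\le b^d$, and the smallest cube by itself gives (A.8).

Summing (A.8) shows that $\sum_{X_j\in B(x,2\rho)}\theta^dc_j\lesssim\rho^d/\log(1/b)$ for $\rho\ge b^{1/3}$. The shell $\rho\le|X_j-x|<2\rho$ therefore contributes $\lesssim\rho^\alpha/\log(1/b)$ to $|E(x)|$, and we sum over dyadic $\rho$. The remaining inputs satisfy $|\varphi(x)-\varphi(X_j)|\lesssim b^{\alpha/3}$. At $x=X_j$, the $j$th term vanishes. ∎

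The next two lemmas control $R^{-1}$ without a nugget. The first uses operator convexity of inversion for Hadamard products, as in Ando (1979).

**Lemma A.4 (Localization of the inverse).** *Let $d\ge2$ and $\Lambda=R^{-1}$. For $v\in\mathbb R^n$ and $x$ outside the design,*
$$
v^\top\Lambda v\le e\sum_jv_j^2\Lambda_{jj}\sum_le^{-\|X_j-X_l\|_w^2/\theta^2},\qquad|u_j(x)|\le\frac{6\sqrt{\Lambda_{jj}}}{1+\|x-X_j\|_w^2/\theta^2}.
$$

*Proof.* We allow $R$ to be $K$ plus any nonnegative diagonal matrix. Put $Z_{jl}=\|X_j-X_l\|_w^2/\theta^2$ and $(B_t)_{jl}=e^{-tZ_{jl}}$. Since $d/2-1\ge0$, (A.2) gives
$$
K\circ B_t=\frac{e^t}{\Gamma(d/2)}\int_t^\infty(t'-t)^{d/2-1}e^{-t'}B_{t'}\,dt'\preceq e^tK .
$$
Hence $R\circ B_t\preceq e^tR$. Also $R\circ B_t=\mathbb E[URU^*]$, where $U=\operatorname{diag}(e^{\mathrm i\xi\cdot X_j})$ for a suitable centered Gaussian vector $\xi$. By operator convexity,
$$
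e^{-t}\Lambda\preceq(R\circ B_t)^{-1}\preceq\mathbb E[U\Lambda U^*]=\Lambda\circ B_t .
$$
Taking $t=1$ and using $2|v_jv_l\Lambda_{jl}|\le v_j^2\Lambda_{jj}+v_l^2\Lambda_{ll}$ proves the first claim.

Dividing $e^t\Lambda\circ B_t-\Lambda$ by $t$ and letting $t\downarrow0$ shows that the matrix with entries $\Lambda_{jl}(1-Z_{jl})$ is positive semidefinite. Its $2\times2$ minors, together with those of $\Lambda$, give
$$
|\Lambda_{jl}|(1+Z_{jl})\le3\sqrt{\Lambda_{jj}\Lambda_{ll}} .
$$
Apply this after adjoining $X_0=x$ with no nugget. The enlarged inverse has
$$
\tilde\Lambda_{00}\ge1,\qquad\tilde\Lambda_{0j}=-\tilde\Lambda_{00}u_j,\qquad\tilde\Lambda_{jj}=\Lambda_{jj}+\tilde\Lambda_{00}u_j^2 .
$$
With $\varrho=1/(1+Z_{0j})$, we obtain $u_j^2\le9\varrho^2(\Lambda_{jj}+u_j^2)$. This proves the second claim when $\varrho\le1/6$. Otherwise use $u_j^2\le\Lambda_{jj}\,r^\top\Lambda r\le\Lambda_{jj}$. ∎

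**Lemma A.5 (The cost of close inputs).** *Let $d\ge2$ and let $f$ be bounded. There are $A_j$ and $W_j$, depending only on the inputs, such that for all hyperparameters with $\tau\le1$,*
$$
(R^{-1})_{jj}\le A_j^2,\qquad R^{-1}\preceq\operatorname{diag}(W).
$$
*Moreover, $\mathbb EA_j^q\lesssim1$ for $0<q<d$, and $\mathbb EW_j^q\lesssim1$ for $0<q<d/2$.*

*Proof.* We build a cardinal function as a product, as in classical interpolation by entire functions. For $\zeta\in\mathbb C^d$ write $\zeta^2=\sum_i\zeta_i^2$. Put $z_l=n^{1/d}(X_l-X_j)$ and $\Psi=\prod_{l\ne j}\phi_{z_l}$, where
$$
\phi_z(\zeta)=1-\frac{\sin(\zeta\cdot z/|z|)}{\sin|z|}\quad(|z|\le1),\qquad\phi_z(\zeta)=\frac{1-e^{-(\zeta-z)^2}}{1-e^{-|z|^2}}\quad(|z|>1).
$$
Then $\Psi(0)=1$ and $\Psi(z_l)=0$. Let $A'$ be the supremum of $e^{-|\operatorname{Re}\zeta|^2/2}|\Psi(\zeta)|$ over the tube $\max_i|\operatorname{Im}\zeta_i|\le w_0^{-1/2}$.

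Consider the part of the tube where $\operatorname{Re}\zeta$ lies in the unit cube centered at $\nu\in\mathbb Z^d$. There $|\phi_z|\le\Phi_\nu(z)$, with
$$
\Phi_\nu(z)=C/|z|\quad(|z|\le1),\qquad\Phi_\nu(z)=1+Ce^{-|z|^2}+Ce^{-|z-\nu|^2/2}\quad(|z|>1).
$$
For $q<d$, the integral of $\Phi_\nu^q-1$ is bounded uniformly in $\nu$. Given $X_j$, the $z_l$ are independent with density at most $\|f\|_\infty/n$. Hence
$$
\mathbb EA'^{\,q}\lesssim\sum_{\nu\in\mathbb Z^d}e^{-q|\nu|^2/4}(1+C/n)^{n-1}\lesssim1 .
$$

The entire function $g(x)=e^{-(x-X_j)^2/\theta^2}\Psi(n^{1/d}(x-X_j))$ satisfies $g(X_l)=\mathbb I\{l=j\}$. Since $\tau\le1$, for real $t\in\mathbb R^d$ and $\sigma\in[-1,1]^d$ we have
$$
|g(X_j+\theta t+\mathrm i\theta\sigma/\sqrt{w_0})|\lesssim A'e^{-|t|^2/2}.
$$
Use $e^{|\xi|}\le\sum_{\sigma\in\{\pm1\}^d}e^{\sigma\cdot\xi}$ in (A.3). A contour shift and Plancherel's identity give $\|g\|_{\mathcal H}\le CA'=:A_j$. By (A.4), $(R^{-1})_{jj}\le A_j^2$.

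By Lemma A.4 we may take $W_j=eA_j^2N_j$, where $N_j=1+\sum_{l\ne j}e^{-w_0|z_l|^2}$. The same independence gives $\mathbb Ee^{N_j}\lesssim1$, and Hölder's inequality finishes the proof. ∎

We next approximate functions in $\mathcal H$ from spaces of small dimension. At short length scales, this parallels the split into smooth and spiky parts in Haas et al. (2023). Divide $\mathcal X$ into $J^d$ equal cubes, and let $V_{J,\ell}$ be the piecewise polynomials of degree less than $\ell$. Its dimension is at most $(J\ell)^d$.

**Lemma A.6 (Piecewise polynomial approximation).** *Let $\|g\|_{\mathcal H}\le1$.*

1. *If $\Pi g\in V_{J,1}$ averages $g$ on each cube and $\beta=n\theta^{d-1/2}J^{-1/2}$, then*
$$
n\int_{\mathcal X}(g-\Pi g)^2dx\lesssim\beta,\qquad\sum_{j\in G}(g-\Pi g)^2(X_j)\lesssim1+\beta .
$$
2. *Let $\tau\ge1$, $\ell\ge1$ and $J=\lceil8\sqrt d/\theta\rceil$. If $\Pi g\in V_{J,\ell}$ is the Taylor polynomial at the center of each cube, then both left sides above are $\lesssim4^{-\ell}\tau^d$, and $\sup_{\mathcal X}|g-\Pi g|\lesssim2^{-\ell}$.*

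*Proof.* Let $k^\perp(x,x')$ result from applying $I-\Pi$ to both arguments of $k(x-x')$. It is the Gram kernel of the functionals $g\mapsto(g-\Pi g)(x)$. For a finite measure $\nu$, Schur's test bounds $\int(g-\Pi g)^2d\nu$ by the $\nu$-essential supremum of $\int|k^\perp(x,x')|\,d\nu(x')$. We apply this to Lebesgue measure and to the counting measure of $\{X_j:j\in G\}$, using (A.5) for the latter.

In part 1, $|k^\perp|\le4$. With $z=x-x'$, we also have
$$
|k^\perp(x,x')|\lesssim(\theta/|z|)^{d-1/2}\min\{1,(J|z|)^{-2}\}.
$$
For $|z|\le4\sqrt d/J$, this follows by averaging the bound $k(z)\lesssim(\theta/|z|)^{d-1/2}$ over cubes. For larger $|z|$, $k^\perp$ is an average of mixed second differences with steps $\lesssim1/J$, and $\|\nabla^2k(z)\|\lesssim k(z)/|z|^2$. The majorant has integral $\asymp\beta/n$, which proves part 1.

In part 2, let $\zeta\in\mathbb C^d$ with $|\zeta|\le\theta/4$. Replacing a real $z$ by $z+\zeta$ multiplies $1+\sum_iw_iz_i^2/\theta^2$ by a factor within $\min\{1/2,\,C/(1+|z|/\theta)\}$ of one. Thus $k$ is analytic there, and
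$$
|k(z+\zeta)-k(z)|\lesssim(1+|z|/\theta)^{-d-1}.
$$
Let $o,o'$ be the centers of the cubes containing $x,x'$. Apply Cauchy's estimates on $|t|,|t'|\le2$ to
$$
k\big(o-o'+t(x-o)-t'(x'-o')\big)-k(o-o').
$$
The value $k^\perp(x,x')$ is the sum of the Taylor coefficients of order at least $\ell$ in each variable. Hence $|k^\perp(x,x')|\lesssim4^{-\ell}(1+|x-x'|/\theta)^{-d-1}$, which gives all three claims. ∎

The last lemma allows the hyperparameters to depend on the responses.

**Lemma A.7 (A finite set of hyperparameters suffices).** *Fix the inputs, and let $\Theta$ be a set of hyperparameters on which $\|R^{-1}\|_{\rm op}\le\Xi$, where $\Xi\ge n$. There is $\Theta'\subset\Theta$ with at most $\Xi^C$ elements such that each $h\in\Theta$ has an $h'\in\Theta'$ with $\sup_\Omega|\hat m_h-\hat m_{h'}|\le\|y\|_\infty/n$ for all $y$.*

*Proof.* Partition the range of $w$ into cells of diameter $\epsilon$, and choose a reference value in each. Moving $w$ to its reference value multiplies every kernel value by $1+O(\epsilon)$.

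For a reference value, put $\rho_j=\min_{l\ne j}\|X_j-X_l\|_w$ and
$$
t_j(x)=\Big(\frac{\theta^2+\rho_j^2}{\theta^2+\|x-X_j\|_w^2}\Big)^{d/2},\qquad\text{so that}\qquad k(x-X_j)c_j=\frac{t_j(x)}{\sum_{l\ne j}t_j(X_l)} .
$$
The denominator is at least one. For $l\ne j$, both $t_j(X_l)$ and $K_{jl}$ are nondecreasing functions of $\theta$ with values in $[0,1]$. So $(0,\bar\theta]$ splits into $O(n^2/\epsilon)$ intervals on which all of them, and $\theta$ itself, vary by at most $\epsilon$. For $x\in\Omega$, the functions $t_j(x)$ and $k(x-X_j)$ are Lipschitz in $\theta$ with constant $O(n^2)$. Finally, partition the range of $1/(1+\gamma)$ with step $\epsilon$.

Within a resulting cell, the entries of $K$ and $P$, and the numbers $k(x-X_j)$ and $k(x-X_j)c_j$ for $x\in\Omega$, vary by at most $n^C\epsilon$. The resolvent identity and $(1+\gamma)\|R^{-1}\|_{\rm op}\le1+\Xi$ show that $R^{-1}$ varies by at most $\Xi^C\epsilon$. By (5) and Lemma A.2, $\hat m$ varies on $\Omega$ by at most $\Xi^C\epsilon\|y\|_\infty$. Take $\epsilon=\Xi^{-C-1}$ and select one element of $\Theta$ from each cell that meets it. ∎

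#### A.3.2 Proof of Theorem 1

*Step 1: Reduction to fixed hyperparameters.* Choose a deterministic $\kappa=\kappa_n\to0$ with $\kappa\ge1/\log n$ and $\mathbb P(\Delta_n\le\kappa)\to1$. Put $\lambda=\kappa^{1/(2d+3)}$. Let $\Theta_n$ be the set of hyperparameters with $\Delta_n\le\kappa$. In case (c), also require $\|R^{-1}\|_{\rm op}\le M$ when $\tau\le1$, and define $W_j=M$. The set $\Theta_n$ does not depend on the responses. Each of its elements satisfies
$$
\tau\le\kappa\qquad\text{or}\qquad1/\gamma\le e^{\kappa\tau}-1.\tag{A.9}
$$

Fix $\eta\in(0,1)$. By Lemmas A.1 and A.5, we can fix $M$ so that the following hold with probability at least $1-\eta$ for large $n$. The fitted hyperparameters belong to $\Theta_n$, and the inputs satisfy
$$
\mu(\Omega^c)\le\eta,\quad\#G^c\le\eta n,\quad\|W\|_{4/3}\le M\text{ in cases (a), (c)},\quad\|A\|_{7/4}\le M\text{ in case (b)}.\tag{A.10}
$$

Next fix $\delta\in(0,\eta)$, to be chosen small in terms of $\eta$ and $M$. Below, constants in bounds of the form $\lesssim\delta$ do not depend on $\delta$. In case (b), let $\varphi=m$. Otherwise choose a Lipschitz $\varphi$ with $\|m-\varphi\|_{L^{16}(\mu)}<\delta$.

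We apply the law of large numbers, and (S3) with $\epsilon=n^{-1/4}$ and a union bound over at most $n^2$ pairs $(J,\ell)$. With probability tending to one,
$$
\|(m-\varphi)_X\|_{16}\le\delta,\qquad\mu\{|\pi|>t\}\le\mu_n\{|\pi|>t\}+o(1),\tag{A.11}
$$
uniformly over $t>0$ and $\pi\in V_{J,\ell}$ with $(J\ell)^d\le\sqrt\lambda\,n$.

Condition on inputs satisfying (A.10) and (A.11). We will prove that, for each fixed $h\in\Theta_n$,
$$
\mu\{x\in\Omega:|\hat m_h(x)-\varphi(x)|>\eta\}\le3\eta\tag{A.12}
$$
with conditional probability at least $1-2\exp(-\nu n^{1/d})$. Here $\nu>0$ does not depend on $h$, $n$ or the inputs.

This suffices. By (A.9), (A.10) and Lemma A.5, we have $\|R^{-1}\|_{\rm op}\le\max\{n^2,\exp(\kappa\bar\theta n^{1/d})\}$ on $\Theta_n$, where in case (b) we bound the norm by the trace. Lemma A.7 gives a subset of size $\exp\{o(n^{1/d})\}$, over which we take a union bound. With conditional probability tending to one, $\int\min\{1,|\hat m_h-m|\}\,d\mu\le7\eta$ then holds for all $h\in\Theta_n$ simultaneously.

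*Step 2: The smooth part.* Let $E$ be as in Lemma A.3, so that $E=D\varphi-S\varphi_X$ and $E_X=L\varphi_X$. We claim that $E=E_0+F$ with
$$
\int_\Omega|E_0|\,dx+\|(E_0)_X\|_8+\int_\Omega|F-u^\top F_X|\,dx\lesssim\delta.\tag{A.13}
$$
We have $\int_\Omega D\,dx\lesssim1$ and $\|s\|_8\lesssim1$. So Lemma A.3 proves the claim with $F=0$ when $\theta$ is below some $\theta_0=\theta_0(\delta,\varphi)>0$.

If $\theta\ge\theta_0$, then $\gamma\le\kappa n$ and $c_j\lesssim1/n$. Thus $E$ has bounded Hölder norm. Extend it to a Hölder function with fixed compact support, and convolve with $\rho^{-d}\psi(\cdot/\rho)$ for a small fixed $\rho$. This gives $F$ with $\sup_{\mathcal X}|E-F|\le\delta$ and, by (A.3), $\|F\|_{\mathcal H}\le C_\delta$.

The function $g=F-u^\top F_X$ satisfies $g_X=\gamma R^{-1}F_X$. By (A.4), $\|g\|_{\mathcal H}\le2C_\delta$ and $|g_X|^2\le\gamma C_\delta^2=o(n)$. The first bound makes $g$ Lipschitz with a bounded constant, because $\theta\ge\theta_0$. Every point of $\Omega$ is within $O(n^{-1/d})$ of an input, so $\int_\Omega g^2dx=o(1)$. This proves (A.13).

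*Step 3: The kernel regression part.* By (5), $D(\hat m-\varphi)=U+u^\top v$, where
$$
U=S(m-\varphi)_X+S\varepsilon-E_0-(F-u^\top F_X),\qquad v=L(m-\varphi)_X+(E_0)_X+L\varepsilon .
$$
Lemma A.2 gives $\int_\Omega|Sz|\,dx\lesssim\|z\|_1\le n^{-1/2}|z|$ for all $z\in\mathbb R^n$, and $\mathbb E\int_\Omega(S\varepsilon)^2dx\lesssim1/\log n$. Apply (S2) to $\int_\Omega|S\varepsilon|\,dx$. Together with (A.11) and (A.13), this gives
$$
\int_\Omega|U|\,dx\lesssim\delta\tag{A.14}
$$
outside an event of probability $e^{-\nu n}$.

Let $D_0>0$ be the lower bound for $D$ in Lemma A.2, and set $t=\eta D_0/3$. Since $\mu$ has a density, (A.14) gives $\mu\{x\in\Omega:|U|>t\}\le\eta$ for small $\delta$. To obtain (A.12), it remains to prove
$$
\mu\{x\in\Omega:|u(x)^\top v|>2t\}\le2\eta.\tag{A.15}
$$
Lemma 1 gives $\|v-L\varepsilon\|_8\lesssim\delta$ and $\|L\varepsilon\|_{16}\lesssim1$.

*Step 4: The kriging part.* We postpone case (b) with $\tau\le\kappa$ to Step 5. If $\tau>\kappa$, redefine $W_j=1$. We choose $\Pi$ in Lemma A.6 with $(J\ell)^d\lesssim\lambda^dn$ so that, for all $z\in\mathbb R^n$ and $g=u^\top z$,
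$$
n\int_{\mathcal X}(g-\Pi g)^2dx\le o(1)\sum_jW_jz_j^2,\qquad\sum_{j\in G}(g-\Pi g)^2(X_j)\lesssim\sum_jW_jz_j^2.\tag{A.16}
$$
There are three regimes, in each of which we use (A.4) and (A.9).

- If $\tau\le\kappa$, use averages with $J=\lceil\lambda n^{1/d}\rceil$. Then $\|g\|_{\mathcal H}^2\le\sum_jW_jz_j^2$ and $\beta\le(\kappa/\lambda)^{1/2}\to0$.
- If $\kappa<\tau\le\lambda^{-2}$, use the same $\Pi$. Now $\|g\|_{\mathcal H}^2\le|z|^2/\gamma$ and $1/\gamma\le2\kappa\tau$. Hence $(1+\beta)/\gamma\le4\kappa\lambda^{-2d-2}=4\lambda$.
- If $\tau>\lambda^{-2}$, use Taylor polynomials with $\ell=\lceil\lambda\tau\rceil$. Then $4^{-\ell}\tau^d/\gamma\le\tau^de^{-\lambda\tau}\le\tau^de^{-\sqrt\tau}\to0$.

Define the linear map $Tz=n^{-1/2}\big(\Pi(u^\top z)(X_j)\big)_{j\in G}$. It has rank $o(n)$. By (A.4), (A.16) and Hölder's inequality,
$$
|Tz|^2\lesssim\frac1n\sum_j(1+W_j)z_j^2\lesssim\|z\|_8^2.\tag{A.17}
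$$
The first bound in (A.16), the absolute continuity of $\mu$, (A.10) and (A.11) give
$$
\mu\{|u^\top v|>2t\}\le\mu_n\{|\Pi(u^\top v)|>t\}+o(1)\le\eta+t^{-2}|Tv|^2+o(1).\tag{A.18}
$$

Let $\chi$ be the coordinate projection onto the indices with $\max\{W_j,s_j\}\le\delta^{-16}$. It omits a fraction $\lesssim\delta^{16}$ of the indices, so $\|(I-\chi)L\varepsilon\|_8\lesssim\delta$. By (A.17), $|T(v-\chi L\varepsilon)|\lesssim\delta$.

By (A.17) and Lemma 1, the map $T\chi L$ has operator norm at most $C_\delta n^{-1/2}$. Its rank is $o(n)$, so $\mathbb E|T\chi L\varepsilon|^2=o(1)$. By (S2), $|T\chi L\varepsilon|\le\delta$ outside an event of probability $e^{-\nu n}$. Thus $|Tv|\lesssim\delta$, and (A.18) gives (A.15) for small $\delta$.

*Step 5: Case (b) with $\tau\le\kappa$.* Here $v=E_X+L\varepsilon$. Since $d=2$, Lemmas A.4 and A.5 give $|u_j(x)|\le6A_jk(x-X_j)$. Consequently
$$
\int_\Omega|u_j|\,dx\lesssim A_j\theta^2\log n,\qquad\int_\Omega|u_j|^{3/2}dx\lesssim A_j^{3/2}\theta^2 .
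$$
Lemma 1 gives $\max_js_j\le C_qn^{1/q}$ for every $q$. Hence $\|E_X\|_\infty\lesssim1/\log n$ by Lemma A.3, and $\int_\Omega|u^\top E_X|\,dx\lesssim\tau^2\|A\|_1\to0$.

For the noise, put $\Phi(\varepsilon)=\int_\Omega|u^\top L\varepsilon|\,dx$. Lemma 1 gives $|L^\top u|\lesssim(\sum_j|(1+s_j)u_j|^{3/2})^{2/3}$. By the inequalities of Jensen and Hölder,
$$
\mathbb E\Phi\lesssim\Big(\theta^2\sum_j\{(1+s_j)A_j\}^{3/2}\Big)^{2/3}\le\tau^{4/3}\|A\|_{7/4}\|\mathbf 1+s\|_{21/2}\to0 .
$$
Also $|A|\le Mn^{4/7}$ and $\|L\|_{\rm op}\lesssim n^{1/8}$, so
$$
\operatorname{Lip}(\Phi)\lesssim\theta^2\log n\,|A|\,\|L\|_{\rm op}\lesssim n^{-1/4}.
$$
By (S2), $\Phi\le\delta$ outside an event of probability $\exp(-\nu n^{1/2})$. As in Step 3, this gives (A.15) for small $\delta$. ∎

### A.4 Proof of Theorem 2

Suppose $\Delta_n\not\to0$. Along a subsequence, one of the two minima in (4) is at least some $\nu>0$.

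*Case 1: $\tau\ge\nu$ and $\gamma\le1/(e^{\nu\tau}-1)$.* Write $\hat m(x)=a(x)^\top y$, where $a_j=u_j(Rc)_j/D$, and let $X_0$ be an independent input. Given all the inputs, the error $Z=\hat m(X_0)-m(X_0)$ is a constant plus $a(X_0)^\top\varepsilon$. Conditionally, $\mathbb EZ^2\ge\sigma^2|a(X_0)|^2$ and $\mathbb EZ^4\lesssim(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality, consistency fails if $|a(X_0)|\gtrsim1$ with probability bounded away from zero. We now prove this.

By (A.1), $(Rc)_j\ge\sum_lK_{jl}c_l\gtrsim D(x)(1+|x-X_j|/\theta)^{-d}$. Hence
$$
|u_j(x)|\lesssim|a_j(x)|\,(1+|x-X_j|/\theta)^d.\tag{A.19}
$$
The vector $u(x)$ attains the minimum in
$$
\mathcal P(x)^2=\min_v\Big\{\Big\|k(\cdot-x)-\sum_jv_jk(\cdot-X_j)\Big\|_{\mathcal H}^2+\gamma|v|^2\Big\}\le1 .
$$
For $0<\rho\le\theta$, let $g=\psi((\cdot-x)/\rho)$. By (A.3), $\|g\|_{\mathcal H}\le Ce^{C\theta/\rho}$ with $C$ independent of $M$. Also $1=g(x)\le|u(x)^\top g_X|+\|g\|_{\mathcal H}\mathcal P(x)$. Using (A.19), the rapid decay of $\psi$ and (A.5), we get
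$$
1\le C_M\,n\rho^d\,|a(x)|+Ce^{C\theta/\rho}\,\mathcal P(x)\qquad(x\in\Omega).\tag{A.20}
$$
After passing to a further subsequence, one of three situations occurs.

(i) *$\tau\to\infty$.* Fix $M$ with $\mathbb P(X_0\in\Omega)\ge3/4$. In Lemma A.6(2), take $\ell=\lfloor\nu'\tau\rfloor$ with $\nu'>0$ so small that $(J\ell)^d\le n/8$. Let $H$ be the orthogonal projection of $\mathbb R^{n+1}$ onto the evaluations of $V_{J,\ell}$ at $X_0,\dots,X_n$. Exchangeability gives $\mathbb EH_{00}\le1/8$. So $H_{00}\le1/2$ and $X_0\in\Omega$ hold together with probability at least $1/2$.

On that event, the weights $v_j=H_{0j}/(1-H_{00})$ satisfy $\pi(X_0)=\sum_{j\ge1}v_j\pi(X_j)$ for all $\pi\in V_{J,\ell}$, and $|v|^2=H_{00}/(1-H_{00})\le1$. They vanish outside the cube of $X_0$, which contains $O(\tau^d)$ inputs. Lemma A.6 therefore gives
$$
\mathcal P(X_0)^2\lesssim4^{-\ell}\tau^d+\gamma\lesssim e^{-\nu''\tau}
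$$
for some $\nu''>0$. Take $\rho=Nn^{-1/d}$ in (A.20) with a large constant $N$. The last term tends to zero, so $|a(X_0)|\gtrsim1$.

(ii) *$\tau\to\tau_0\in(0,\infty)$ and $\gamma\to0$.* Take $\rho=\theta$. If an input lies within $\delta\theta$ of $x$, then $\mathcal P(x)^2\le d\delta^2+\gamma$. For a small fixed $\delta$, the last term in (A.20) is then at most $1/2$. By Lebesgue's differentiation theorem, the probability that $X_0$ has such a neighbor tends to
$$
\mathbb E\big[1-\exp\{-\operatorname{vol}(B(0,\delta\tau_0))f(X)\}\big]>0 .
$$
Choose $M$ so that $\mathbb P(X_0\notin\Omega)$ is less than half of this limit. Then (A.20) gives the claim.

(iii) *$\tau\to\tau_0\in(0,\infty)$ and $\gamma\to\gamma_0\in(0,\infty)$.* Fix $M$ as in (i). For $x\in\Omega$, let $X_j$ be the nearest input indexed by $G$. Then $1\lesssim k(x-X_j)=\sum_lR_{jl}u_l(x)$, and $|u(x)|\le\gamma^{-1/2}$. By the Cauchy–Schwarz inequality and (A.5), the terms with $|X_l-X_j|>N\theta$ contribute $O(N^{-d/2})$. Fix a large $N$. There are boundedly many other terms, and each is $\lesssim|a(x)|$ by (A.19). Thus $|a(x)|\gtrsim1$ on $\Omega$.

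*Case 2: $\theta\ge\nu$ and $\lambda:=\gamma/n\ge\nu$.* Now $k(x-x')\asymp1$ for $x,x'\in\mathcal X$. Define $\mathcal Tg=\int k(\cdot-x')g(x')\,d\mu(x')$, and define $\mathcal T_n$ in the same way from $\mu_n$. Put
$$
c^*=1/\mathcal T1,\qquad D^*=\mathcal Tc^*,\qquad E^*=mD^*-\mathcal T(c^*m).
$$
An average of $n$ bounded i.i.d. elements of a Hilbert space is within $O_p(n^{-1/2})$ of its mean, and $\|g\|_\infty\le\|g\|_{\mathcal H}$. It follows in turn that
$$
nc_j=c^*(X_j)+o_p(1),\qquad D=D^*+o_p(1),\qquad Sy=\mathcal T(c^*m)+o_p(1),
$$
uniformly in $j$ and $x$. Hence, uniformly in $j$,
$$
(Ly)_j=D(X_j)Y_j-Sy(X_j)=E^*(X_j)+D^*(X_j)\varepsilon_j+o_p(1).
$$
The same fact in the Hilbert–Schmidt norm gives $\|\mathcal T_n-\mathcal T\|_{\mathcal H\to\mathcal H}=o_p(1)$. Since $\lambda\ge\nu$,
$$
u^\top Ly=(\mathcal T_n+\lambda)^{-1}\frac1n\sum_j(Ly)_jk(\cdot-X_j)=(\mathcal T+\lambda)^{-1}\mathcal TE^*+o_p(1)
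$$
in $\mathcal H$. By (5), uniformly on $\mathcal X$,
$$
D(\hat m-m)=-\lambda(\mathcal T+\lambda)^{-1}E^*+o_p(1).
$$
The leading term is uniformly bounded. Since $0\preceq\mathcal T\preceq I$ on $L^2(\mu)$, its $L^2(\mu)$ norm is at least $\nu\|E^*\|_{L^2(\mu)}/(1+\nu)$. This stays away from zero, because
$$
\int E^*c^*m\,d\mu=\frac12\iint k(x-x')c^*(x)c^*(x')\{m(x)-m(x')\}^2d\mu(x)\,d\mu(x')\gtrsim\operatorname{Var}m(X)>0 .
$$
As $D\lesssim1$, consistency fails. ∎

### A.5 Proof of Theorem 3

By Lemma A.1, $\#G\ge n/2$ with probability close to one when $M$ is large. On that event, (A.6) and $k(x-X_j)\gtrsim\theta^d$ give $D\gtrsim1/\log n$ on $\mathcal X$. Thus
$$
\sup_{\mathcal X}1/D=O_p(\log n).\tag{A.21}
$$
The derivation of (A.14) with a Lipschitz $\varphi$ used none of (a)–(c). When $\theta_n\to0$, we have $U=D(\hat m_{\rm KR}-\varphi)$ there, so $\hat m_{\rm KR}$ is consistent in measure. Being bounded, it is also consistent in $L^1(\mu)$. Write $g=u^\top Ly=D(\hat m-\hat m_{\rm KR})$.

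*Part 2.* We have $\sup_x\int_{\mathcal X}k(x-x')\,dx'\lesssim\theta^d\log(2+1/\theta)=o(1/(n\log^2n))$. If $d\ge3$, Schur's test, (A.4) and Lemma A.5 give
$$
\int_{\mathcal X}g^2dx\le o(\log^{-2}n)\,\|W\|_{4/3}\|Ly\|_8^2=o_p(\log^{-2}n).
$$
If $d=2$, Lemmas A.4 and A.5 give
$$
\int_{\mathcal X}|g|\,dx\le o(\log^{-2}n)\,\|A\|_{7/4}\|Ly\|_{7/3}=o_p(\log^{-2}n).
$$
In both cases, (A.21) and the boundedness of $f$ finish the proof.

*Part 1.* The closest pair of inputs shows that $\lambda_{\min}(R)\le dq_n^2/(2\theta^2)$. By (A.7), the hypothesis forces $\theta_n=O(n^{-2/d})$. Hence, uniformly in $x$,
$$
\mathbb E|r(x)|\lesssim n\theta^d\log(2+1/\theta)\lesssim\log n/n .
$$
Also $|g(x)|\le|r(x)|\,\|R^{-1}\|_{\rm op}|Ly|$ and $|Ly|\lesssim\sqrt n$. By (A.21), $\hat m-\hat m_{\rm KR}\overset p\to0$ at each fixed point and in $L^1(\mu)$. It remains to prove the pointwise convergence of $\hat m_{\rm KR}$.

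Fix an interior Lebesgue point $x$ of both $f$ and $mf$ with $f(x)>0$. Constants may now depend on $x$. With $\phi=|m-m(x)|$, the function
$$
\epsilon(\rho)=\rho^{-d}\int_{B(x,\rho)\cap\mathcal X}\{|f-f(x)|+\phi f\}
$$
is bounded and tends to zero as $\rho\to0$. Its sum over $O(\log n)$ consecutive dyadic radii bounded above by a constant is therefore $o(\log n)$.

With probability tending to one, no input lies within $\rho_0=(n\log n)^{-1/d}\ge\theta$ of $x$. Then $k(x-X_j)\asymp\theta^d\omega_j$, where $\omega_j=|x-X_j|^{-d}\,\mathbb I\{|x-X_j|\ge\rho_0\}$. Call $j$ *far* if $|x-X_j|\ge n^{-1/(3d)}$, and *near* otherwise. The sum of $\omega_j$ over far indices has mean $\gtrsim n\log n$ and variance $O(n^{4/3})$. So, with probability tending to one,
$$
\sum_{j\text{ far}}\omega_j\gtrsim n\log n.\tag{A.22}
$$

*The denominator.* Because $f$ is bounded, for large $M$ we have
$$
\mathbb P(j\notin G\mid X_j)\le\sum_{i\ge1}\binom ni\Big(\frac{Ci}{Mn}\Big)^i\le\frac{C'}M .
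$$
By Markov's inequality, (A.22) remains true for the sum restricted to $G$, outside an event of probability $O(1/M)+o(1)$. Together with (A.6), this gives $1/D(x)=O_p(1)$.

*The variance.* If $j$ is near and $l$ is far, then $|X_j-X_l|\le2|x-X_l|$. So (A.22) gives $k(x-X_j)c_j\lesssim\omega_j/(n\log n)$ for near $j$. For far $j$, the bound $\theta^dc_j\lesssim1/n$ gives $k(x-X_j)c_j\lesssim n^{-2/3}$. Since $\max_j\omega_j=O_p(n)$, the largest weight of $\hat m_{\rm KR}(x)$ tends to zero in probability. The weights are nonnegative and sum to one, so the conditional variance does too.

*The bias.* The sum of $\omega_j\phi(X_j)$ over near indices has mean $\lesssim n\sum_\rho\epsilon(\rho)=o(n\log n)$, where $\rho$ runs over dyadic radii. Thus the near part of $S\phi_X(x)$ is $o_p(1)$.

For the far part, every cube $Q$ with $\mu(Q)>0$ satisfies
$$
\mathbb E\sum_{X_j\in Q}\frac{\operatorname{vol}(Q)}{N(Q)}\phi(X_j)\le\operatorname{vol}(Q)\frac{\int_Q\phi f}{\mu(Q)}\lesssim\int_Q\{\phi f+|f-f(x)|\}.
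$$
The last step uses $f(x)\operatorname{vol}(Q)\le\mu(Q)+\int_Q|f-f(x)|$ and the boundedness of $\phi$. By (A.8), a shell $\rho\le|X_j-x|<2\rho$ of far inputs contributes $\lesssim\epsilon(C\rho)/\log n$ to $\mathbb ES\phi_X(x)$. The sum over dyadic $\rho$ is $o(1)$. Hence $S\phi_X(x)/D(x)\overset p\to0$, and $\hat m_{\rm KR}(x)\overset p\to m(x)$. ∎
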